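# SHARP ORDER BARRIERS FOR DERIVATIVE-FREE ROOT-FINDING UNDER CONDITIONS ON THE TAYLOR COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error constant of a multipoint iteration often vanishes on hypersurfaces in the space of Taylor coefficients at the root, and the order rises there. We determine how far it can rise for deterministic methods without memory that use $n$ values of a real $C^\infty$ function. If $k$ consecutive coefficients, beginning with the $m$th, are prescribed smooth functions of the root and the earlier coefficients, then the maximal order is $p_n$, where $p_0=1$ and $p_r=p_0+\dots+p_{r-1}+kp_{r-m}$. No smooth set of codimension $k$ that leaves the root free allows more than the case $m=1$. For hypersurfaces this bound is the Fibonacci number $F_{2n+1}$. On three hypersurfaces arising from Soleymani's seventh-order families, the maximal orders with four evaluations are 34, 14 and 10. A single eighth-order method attains all three.

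**Keywords:** derivative-free methods, maximal order, error equation, inverse interpolation.

**Mathematics Subject Classification:** 65H05.

## 1. INTRODUCTION

Derivative-free iterations are the usual tool for solving $f(x)=0$ when only values of $f$ are available. Their order is read from an error equation in the coefficients $c_j=f^{(j)}(\alpha)/j!$ at the simple root $\alpha$. In the seventh-order families of Soleymani [10], the leading term contains the factors $c_2$ and $c_2^2-c_1c_3$, together with $1+c_1$ for the forward variants and $1-c_1$ for the backward ones. Where one of these vanishes, the error equation says only that the order is at least eight. The Kung–Traub bound does not apply there, since it concerns the order over all functions. We ask how far the order on such sets can be improved without further evaluations.

Let $\mathcal F$ consist of the pairs $(f,\alpha)$ with $f\in C^\infty(\mathbb R)$, $f(\alpha)=0$ and $c_1\neq0$. A *method with $n$ evaluations*, $n\ge2$, has the form
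$$x_1=x,\qquad y_r=f(x_r),\qquad x_{r+1}=\Phi_r(x,y_1,\dots,y_r)\quad(1\le r\le n),\tag{1.1}$$
where the $\Phi_r$ are arbitrary fixed real functions. It has *order $p$ on a class* $\mathcal C\subseteq\mathcal F$ if $x_{n+1}-\alpha=O(|x-\alpha|^p)$ as $x\to\alpha$, for every $(f,\alpha)\in\mathcal C$. The constant and the neighbourhood may depend on $(f,\alpha)$. The efficiency index is $p^{1/n}$.

For $m,k\ge1$, a *class of type $(m,k)$* is defined by equations
$$c_l=\psi_l(\alpha,c_1,\dots,c_{m-1}),\qquad m\le l<m+k.\tag{1.2}$$
The $\psi_l$ are smooth for all arguments with $c_1\ne0$, and $\psi_1$ has no zeros if $m=1$. More generally, a *class of codimension $k$* is defined by $(\alpha,c_1,\dots,c_N)\in E$, where $E\subset\{c_1\neq0\}$ is a smooth submanifold of codimension $k$ on which $\alpha$ is not locally constant.

Define $p_r=p_r(m,k)$ by
$$p_r=0\ \ (r<0),\qquad p_0=1,\qquad p_r=p_0+\dots+p_{r-1}+k\,p_{r-m}\ \ (r\ge1).\tag{1.3}$$
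We prove that $p_n(m,k)$ is the maximal order on every class of type $(m,k)$, and that $p_n(1,k)$ is the maximum over all classes of codimension $k$.

Section 2 reviews earlier work. Section 3 gives the methods and the matching barriers. Section 4 treats four evaluations on the hypersurfaces of [10], and Section 5 concludes.

## 2. LITERATURE REVIEW

Kung and Traub [8] extended Steffensen's method by inverse interpolation:
$$x_2=x+f(x),\qquad x_{r+1}=I(0)\quad(r\ge2),\tag{2.1}$$
where $I$ is the polynomial of degree less than $r$ with $I(y_i)=x_i$ for $i\le r$. This has order $2^{n-1}$, which they conjectured to be maximal. Woźniakowski [12] proved the conjecture for Hermite information. Colbrook [4] recently proved it for arbitrary deterministic rules and arbitrary derivative evaluations; see also [3, Corollary 9.16]. This bound is the value of (1.3) at $k=0$.

The first family of Soleymani [10] uses four evaluations and satisfies
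$$x_5-\alpha=c_1^{-6}(1+c_1)^2c_2^2\,(c_2^2-c_1c_3)\,Q\,e^7+O(e^8),\qquad e=x-\alpha,\tag{2.2}$$
where $Q$ is a polynomial in $c_1,c_2,c_3$ and two free parameters. The conditions $c_1=-1$, $c_2=0$ and $c_2^2=c_1c_3$ have types $(1,1)$, $(2,1)$ and $(3,1)$.

Such factors have been exploited for particular methods. Gerlach [6] uses the rise in the order of Newton's method when $c_2,c_3,\dots$ vanish. Džunić and Petković [5] use memory to drive a factor $1+\gamma c_1$ to zero, and obtain R-order 12 with four evaluations. Babajee [1] exceeds the Kung–Traub bound on quadratic polynomials, a class of infinite codimension.

The condition $c_1=-1$ says that $x\mapsto x+f(x)$ converges quadratically, so this case is related to the acceleration of superlinear sequences. Trojan [11] obtained upper and lower bounds for transformations of a given sequence. In our problem the method also chooses the evaluation points.

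We know of no earlier determination of the maximal order under the conditions (1.2). The use of two functions with the same data, and of successive perturbations to obtain one hard function, is classical [2, 11, 12]. The new difficulty is that the perturbations must respect conditions imposed at the unknown root.

## 3. NOVEL DERIVATIVE-FREE FAMILIES AND THEIR OPTIMALITY

For a function $h$, we write $h_j$ for its $j$th Taylor coefficient at $0$. Let $g$ be the local inverse of $f$, and put $b_j=g_j$. Then
$$b_0=\alpha,\qquad b_1=1/c_1,\qquad b_2=-c_2/c_1^3,\qquad b_3=(2c_2^2-c_1c_3)/c_1^5.$$
For each $j$, the vectors $(b_0,\dots,b_j)$ and $(\alpha,c_1,\dots,c_j)$ determine each other smoothly. Hence (1.2) is equivalent to equations
$$b_l=\varphi_l(b_0,\dots,b_{m-1}),\qquad m\le l<m+k.$$
We abbreviate $\varphi_l(h_0,\dots,h_{m-1})$ to $\varphi_l[h]$.

After $r$ evaluations near $\alpha$ with distinct residuals, let $I$ be as in (2.1) and put $\omega(t)=\prod_{i\le r}(t-y_i)$. Then
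$$g-I=\omega G,\qquad G(t)=g[y_1,\dots,y_r,t].\tag{3.1}$$
Each Taylor coefficient of the divided difference $G$ stays bounded as the $y_i$ tend to zero.

The idea is to recover the first coefficients of $G$ from the $k$ conditions. For $r\ge m$, put $J^0=I$. For $0\le\nu<k$, determine $J^{\nu+1}$ from the linear system
$$J^{\nu+1}=I+\omega q,\quad \deg q<k,\qquad J^{\nu+1}_l=\varphi_l[J^\nu]\quad(m\le l<m+k).\tag{3.2}$$
We take $x_{r+1}=J^k_0$ if this is defined and passes the test
$$\begin{cases}|J_0^k-I_0|\le(1+|\varphi_r[I]|)\,|\omega_0|,&\text{if } r<m+k,\\[2pt] |I_l-\varphi_l[I]|\le|y_1|^{1/2}\ \text{ for } m\le l<m+k,&\text{if } r\ge m+k.\end{cases}\tag{3.3}$$
Otherwise, and also for $r<m$, we take $x_{r+1}=I_0$. The one exception is that $x_2=x+y_1^2$ when $m\ge2$. If a residual vanishes or repeats, the current point is returned.

For $k=1$, the step (3.2) is a single correction to the Kung–Traub step:
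$$x_{r+1}=I_0-\frac{\omega_0}{\omega_m}\,\bigl(I_m-\varphi_m[I]\bigr).\tag{3.4}$$

**Theorem 3.1.** *Let $\mathcal C$ be a class of type $(m,k)$. The method (3.2)–(3.3) with $n$ evaluations has*

(i) *order $2^{n-1}$ on $\mathcal F$, and*

(ii) *order $p_n(m,k)$ on $\mathcal C$.*

*Proof.* Let $e=x-\alpha\to0$. We may assume that no residual vanishes. Both statements follow once we show, by induction on $r$, that
$$x_{r+1}-\alpha=O(y_1\cdots y_r)\quad\text{on }\mathcal F,\tag{3.5}$$
$$x_{r+1}-\alpha=O(y_1\cdots y_r\,y_{r-m+1}^k)\quad\text{on }\mathcal C,\text{ for }r\ge m.\tag{3.6}$$

If $m\ge2$, then $y_2\ne y_1$ and $y_2/y_1\to1$. If $m=1$, the first step passes the test and gives $x_2=x-(\varphi_1(\alpha)+o(1))y_1$, so again $y_2\ne y_1$. For $r\ge2$, (3.5) gives $y_{r+1}=o(y_i)$ for all $i\le r$. The residuals therefore remain distinct throughout the induction. By (3.1),
$$I_j=b_j+O(e)\ \ (j<r),\qquad \alpha-I_0=\omega_0\,(b_r+O(e)).\tag{3.7}$$
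This settles the steps with $r<m$. Outside $\mathcal C$, the second test in (3.3) fails for small $e$, and the first permits only a change of size $O(\omega_0)$. So (3.5) holds outside $\mathcal C$.

Now let $(f,\alpha)\in\mathcal C$ and $r\ge m$. Put $\rho=y_{r-m+1}$, $\Omega=\prod_{i\le r-m}(-y_i)$, and
$$W(T)=\frac{\omega(\rho T)}{\Omega\rho^m}=\prod_{i>r-m}\Bigl(T-\frac{y_i}{\rho}\Bigr)\prod_{i\le r-m}\Bigl(1-\frac{\rho T}{y_i}\Bigr).$$
The coefficients of $W$ are bounded. Up to scaling, the matrix of (3.2) is $(W_{l-s})$, with $m\le l<m+k$ and $0\le s<k$.

Unless $m\ge2$ and $r=m+1$, the second product tends to 1, and this matrix differs by $o(1)$ from a bounded triangular matrix with unit diagonal. In the excepted case $W\to-T^{m-1}(T-1)^2$. The matrix then tends to the tridiagonal matrix with entries $-1,2,-1$, whose determinant is $k+1$. In both cases its inverse is bounded.

Write $(g-J^\nu)(\rho T)=\omega(\rho T)\Delta^\nu(T)$ and $d_\nu=\max_{s<k}|\Delta_s^\nu|$. Then $d_0=O(1)$, and $\Delta^\nu_s=\rho^sG_s=O(\rho^k)$ for $s\ge k$. Moreover,
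$$b_j-J^\nu_j=\Omega\rho^{m-j}(W\Delta^\nu)_j.$$
For $j<m$ this is $O(|\Omega\rho|(d_\nu+|\rho|^k))$. The same bound therefore holds for $b_l-J_l^{\nu+1}=\varphi_l[g]-\varphi_l[J^\nu]$. Hence
$$(W\Delta^{\nu+1})_l=O\bigl(|\rho|(d_\nu+|\rho|^k)\bigr),\qquad m\le l<m+k.$$
Inverting the matrix gives $d_{\nu+1}=O(|\rho|d_\nu+|\rho|^k)$. Thus $d_k=O(\rho^k)$, and
$$\alpha-J_0^k=\omega_0\Delta_0^k=O(\omega_0\rho^k).$$
Together with (3.7), this shows that the test (3.3) is passed for small $e$. So (3.6) holds, and with it (3.5). ∎

We turn to the barriers. Every class of codimension $k$ contains a piece of the form
$$b_l=\varphi_l(b_j: j<l,\ j\notin M),\qquad l\in M,\tag{3.8}$$
where $M\subseteq\{1,\dots,N\}$, $|M|=k$, and the other coordinates range over a small box.

To see this, choose an open subset of $E$ on which $db_0\ne0$ and all the maps $(b_0,\dots,b_j)$ have constant rank. Let $M$ be the set of indices at which the rank does not increase. The $b_j$ with $j\notin M$ are local coordinates. For $l\in M$, the differential $db_l$ is a combination of the $db_j$ with $j<l$ and $j\notin M$, which gives (3.8). Type $(m,k)$ corresponds to $M=\{m,\dots,m+k-1\}$.

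We first study the linearized conditions. Fix $K$, put $L=2N+n+2$, and let $\|h\|=\max_j|h_j|$. Given numbers $|A_{lj}|\le K$, let $V$ be the space of real polynomials of degree at most $L$ with
$$h_l=\sum_{j<l,\ j\notin M}A_{lj}h_j\qquad(l\in M).\tag{3.9}$$
For nonzero reals $y_1,\dots,y_r$ with $r\le n$, not necessarily distinct, define
$$R=\max\{h(0):\ h\in V,\ \|h\|\le1,\ \omega\text{ divides }h\}.$$
Let $\varepsilon_1\le\dots\le\varepsilon_r$ be the numbers $\min(1,|y_i|)$ in increasing order. Put $\varepsilon_j=1$ for $j>r$, and $P=\varepsilon_1\cdots\varepsilon_r$. The signs $\lesssim$ and $\gtrsim$ hide positive constants depending only on $n,N,K$.

**Lemma 3.2.** (i) *If $M=\{m,\dots,m+k-1\}$, then*
$$R\gtrsim\varepsilon_m^k\prod_{j<m}\min(\varepsilon_j,\varepsilon_m^2)\prod_{j\ge m}\varepsilon_j.$$

(ii) *For every $M$ with $|M|=k$, we have $R\gtrsim P\sigma^k$, where $\sigma=\min(\varepsilon_1,\ \varepsilon_2^2\varepsilon_3\cdots\varepsilon_r)$.*

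*Proof.* Adding nodes equal to 1 cannot increase $R$ and does not change the $\varepsilon_j$. So we may assume $r\ge m$ in (i) and $r\ge2$ in (ii). Number the nodes by increasing modulus and put $\pi(t)=\prod_j(1-t/y_j)$. Then $\pi_0=1$ and $|\pi_s|\lesssim1/(\varepsilon_1\cdots\varepsilon_s)$. Let $\theta>0$ be a sufficiently small constant.

(i) Let $i$ be the largest index in $[1,m-1]$ with $\varepsilon_i\le\theta\varepsilon_{i+1}$, or $i=0$ if there is none. Put $\rho=\varepsilon_{i+1}$ and
$$W(T)=\prod_{j\le i}\Bigl(T-\frac{y_j}\rho\Bigr)\prod_{j>i}\Bigl(1-\frac{\rho T}{y_j}\Bigr),\qquad Q(T)=1+\sum_{l\in M}a_lT^{l-i}.$$
The coefficients of $W$ are bounded independently of $\theta$. Also $W_i=1+O(\theta)$ and $W_s=O(\theta)$ for $s<i$.

For $h(t)=(WQ)(t/\rho)$, the equations (3.9) read
$$(WQ)_l=\sum_{j<l,\ j\notin M}A_{lj}\rho^{l-j}(WQ)_j.$$
This is a linear system for the $a_l$. Its matrix is within $O(\theta)$ of a bounded triangular matrix with unit diagonal, so it has a bounded solution. Since $h(t)/h(0)=\pi(t)Q(t/\rho)$, we obtain $R\gtrsim P\rho^{m+k-1-i}$. By the choice of $i$, the numbers $\varepsilon_{i+1},\dots,\varepsilon_m$ are all at least $\theta^m\varepsilon_m$. This proves (i).

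(ii) The functional $h\mapsto h(0)$ has norm $R$ on the multiples of $\pi$ in $V$. Extend it with the same norm to all polynomials of degree at most $L$, and call the extension $\lambda$. There is then a linear functional $u$ that vanishes on multiples of $\pi$ and equals $h(0)-\lambda(h)$ on $V$.

Put $u_l=u(t^l)$. For $j\notin M$, the polynomial $t^j+\sum_{l\in M,\,l>j}A_{lj}t^l$ lies in $V$. Hence
$$\sum_{s=0}^r\pi_su_{l+s}=0\quad(0\le l\le N),\tag{3.10}$$
$$|u_j|\lesssim R+\max_{l>j}|u_l|\quad(1\le j\le L,\ j\notin M).\tag{3.11}$$
The case $j=0$ gives $1\lesssim R+\max_l|u_l|$. It therefore suffices to prove that $\max_l|u_l|\lesssim R/(P\sigma^k)$.

Suppose first that $\varepsilon_1>\theta\varepsilon_2$, so that $P\gtrsim\sigma$. For $l\in M\cup\{0\}$, (3.10) gives $|u_l|\lesssim P^{-1}\max_{j>l}|u_j|$. Descending from $l=L$, and using (3.11) at the other indices, we obtain $\max_l|u_l|\lesssim RP^{-k-1}$, as required.

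Now suppose that $\varepsilon_1\le\theta\varepsilon_2$, so that $|\pi_1|\ge1/(2\varepsilon_1)$. Let $k_l=|M\cap[l,L]|$. We claim, with constants independent of $\theta$, that
$$|u_l|\lesssim R\sigma^{-k_l}+\varepsilon_1|u_{l-1}|\qquad(1\le l\le L),\tag{3.12}$$
and that the last term can be omitted when $l\notin M$.

We use downward induction. Iterating (3.12) at the indices above $l$ gives
$$|u_{l+s}|\lesssim R\sigma^{-k_{l+1}}+\varepsilon_1^s|u_l|\qquad(s\ge1).$$
If $l\notin M$, then (3.11) yields $|u_l|\lesssim R\sigma^{-k_l}+\theta|u_l|$. If $l\in M$, apply (3.10) at $l-1$. Since $\varepsilon_2\cdots\varepsilon_{s+1}\ge\max(\sigma,\varepsilon_2^s)$,
$$|u_l|\lesssim\varepsilon_1|u_{l-1}|+\sum_{s=1}^{r-1}\frac{|u_{l+s}|}{\varepsilon_2\cdots\varepsilon_{s+1}}\lesssim\varepsilon_1|u_{l-1}|+R\sigma^{-k_l}+\theta|u_l|.$$
In both cases the term $\theta|u_l|$ is absorbed on the left, which proves the claim.

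Let $j$ be the least positive integer outside $M$, and put $B=R\sigma^{-(k-j+1)}$. The claim gives $|u_l|\lesssim B$ for all $l\ge j$. For $l=j-1,\dots,0$ in turn, (3.10) and $\varepsilon_1\cdots\varepsilon_s\ge\max(P,\varepsilon_1^s)$ give
$$|u_l|\lesssim BP^{-1}\varepsilon_1^{-(j-1-l)}.$$
Since $\varepsilon_1\ge\sigma$, all these bounds are $\lesssim R/(P\sigma^k)$. ∎

In the next lemma, $p_r$ means $p_r(m,k)$ when $M=\{m,\dots,m+k-1\}$. For any other $M$ we set $m=1$ and $p_r=p_r(1,k)$.

**Lemma 3.3.** *Let $\kappa>0$, $0<e<1$, and $|y_i|\ge\kappa e^{p_{i-1}}$ for $i\le r$. If $r=m\ge2$, assume also that $|y_1+y_2|\ge\kappa e$. Then $R\ge\kappa'e^{p_r}$, where $\kappa'>0$ depends only on $\kappa,n,N,K$.*

*Proof.* Hidden constants may now depend on $\kappa$. The sequence $p_r$ is nondecreasing, so $\varepsilon_j\gtrsim e^{p_{r-j}}$.

If $m=1$, then $p_0+\dots+p_{r-2}+p_{r-2}\le p_{r-1}$. Hence $\sigma\gtrsim e^{p_{r-1}}$, and Lemma 3.2(ii) gives the result.

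Let $m\ge2$. By (1.3), $p_{i+1}\ge2p_i$ for $i\ge1$. If $r\ne m$, it follows that $p_{r-j}\ge2p_{r-m}$ for $j<m$, and Lemma 3.2(i) gives the result.

There remains the case $r=m\ge2$, in which $P\gtrsim e^{p_m-k}$. Put $\rho=\max_i|y_i|\ge\kappa e$, and let $\theta<\kappa$ be a small constant. If $\rho>\theta$, Lemma 3.2(i) gives $R\gtrsim P$, which suffices. So let $\rho\le\theta$.

Let $S_d$ be the complete homogeneous symmetric polynomial of degree $d$ in $y_1,\dots,y_m$. For $l\ge m$, let $Z^l$ be $t^l$ minus its remainder on division by $\omega$. Then $Z^l(0)=\omega_0S_{l-m}$, and the coefficients of $Z^l$ of degree less than $m$ are $O(\rho^{l-m+1})$.

For $d\in\{k,k+1\}$, consider $h=Z^{m+d}+\sum_{l\in M}a_lZ^l$. The system (3.9) takes the form $a=O(\rho^{d+1})+O(\rho)a$, so it has a solution $a=O(\rho^{d+1})$. Therefore, with $C$ depending only on $n,N,K$,
$$R\gtrsim P\,(|S_d|-C\rho^{d+1}).\tag{3.13}$$
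For even $d$, the form $S_d$ is positive definite on $\mathbb R^m$ [7], so (3.13) gives $R\gtrsim P\rho^d$. This settles even $k$.

For odd $k$ we have $R\gtrsim P\rho^{k+1}$. This suffices if $\rho^2\ge\theta e$. It also suffices if $|y_i|\ge\theta e$ for some $i\ge3$, because then $P\gtrsim e^{p_m-k-1}$. Otherwise $\rho=\max(|y_1|,|y_2|)$, $\rho^{k+1}<\theta e\rho^{k-1}$, and
$$S_k=(y_1+y_2)(y_1^{k-1}+y_1^{k-3}y_2^2+\dots+y_2^{k-1})+O(\theta e\rho^{k-1}).$$
The first term has modulus at least $\kappa e\rho^{k-1}$. So (3.13) with $d=k$ gives $R\gtrsim Pe^k$. ∎

**Theorem 3.4.** *No method (1.1) has*

(i) *order greater than $p_n(m,k)$ on a class of type $(m,k)$, or*

(ii) *order greater than $p_n(1,k)$ on a class of codimension $k$.*

*Proof.* Take a piece (3.8) of the class, with $m$ and $p_r$ as in Lemma 3.3. Let $b^*$ be the point at the centre of its box. Shrinking the box, we may suppose that the first derivatives of the $\varphi_l$ are bounded by some $K$.

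Choose $g^*\in C^\infty(\mathbb R)$ with Taylor coefficients $b^*_0,\dots,b_N^*$ and with $|(g^*)'-b_1^*|\le|b_1^*|/4$ everywhere. Fix a positive $\eta_0\le|b_1^*|/4$ smaller than the radius of the box. Call $g\in C^\infty(\mathbb R)$ *admissible* if $\|g-g^*\|_{C^N}\le\eta_0$ and its coefficients satisfy (3.8). Then $|b_1^*|/2\le|g'|\le2|b_1^*|$, and $(g^{-1},g(0))$ belongs to the class.

We modify $g$ in stages $s=1,2,\dots$, starting from $g^*$. Let $Y$ be the finite set of nonzero residuals recorded before stage $s$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to 1 near $0$ and to 0 near $Y$. Choose $\eta>0$ such that $\|\chi h\|_{C^{N+s}}\le2^{-s}\eta_0/n$ for all $h$ in
$$\mathcal B=\{h:\deg h\le L,\ \|h\|\le\eta\}.$$
For a small $e>0$, start the method at $x=g(e)$, so that $y_1=e$. We make $n$ modifications $g\to g+\chi h$ with $h\in\mathcal B$.

*One modification.* Suppose that $y_1,\dots,y_r$ satisfy the hypotheses of Lemma 3.3, with $\kappa$ independent of $e$. Put $\tau_r=\eta\kappa'e^{p_r}$, and let $\tau\in\{-\tau_r,0,\tau_r\}$. Let $b$ be the coefficient vector of the current $g$. For $h\in\mathcal B$, define
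$$A_{lj}(h)=\int_0^1\partial_j\varphi_l(b+vh)\,dv,$$
where $h$ is identified with its coefficients. Let $\Gamma(h)$ be the set of $\tilde h\in\mathcal B$ that are divisible by $\omega$, have $\tilde h(0)=\tau$, and satisfy (3.9) with $A=A(h)$.

By Lemma 3.3, $\Gamma(h)$ is nonempty. It is convex, and $\Gamma$ has closed graph. Kakutani's theorem [9] states that such a set-valued self-map of a compact convex set in Euclidean space has a point $h\in\Gamma(h)$. For this $h$, the function $g+\chi h$ is admissible, takes the value $x_i$ at $y_i$ for $i\le r$, and takes the value $g(0)+\tau$ at $0$.

The three choices of $\tau$ thus lead the method to the same $x_{r+1}$, while their roots are at least $\tau_r$ apart. At most one root lies at distance less than $\tau_r/2$ from $x_{r+1}$. Choosing another gives
$$|y_{r+1}|\ge\tau_r/(4|b_1^*|),\qquad\text{where }y_{r+1}=f(x_{r+1}).$$

When $r=1$ and $m\ge2$ we need one more condition. Since $h(e)=0$, we have $h(-e)=2\tau+O(e^2)$. For small $e$, the three values of $(g+\chi h)(-e)$ are therefore at least $\tau_1$ apart, and at most one of them lies at distance less than $\tau_1/2$ from $x_2$. Some choice of $\tau$ avoids both exclusions. It also gives $|y_1+y_2|\ge\tau_1/(4|b_1^*|)$.

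*Passage to the limit.* After $n$ modifications, $|y_{n+1}|\ge\kappa_se^{p_n}$ with $\kappa_s>0$ independent of $e$. Take $e=e_s<1/s$ so small that $e_s^{1/s}\le\kappa_s$, and add $y_1,\dots,y_{n+1}$ to $Y$.

The functions $g$ converge with all derivatives to an admissible function. Later stages preserve all recorded values. For the inverse $f$ of the limit, there are consequently starting points with
$$f(x)=e_s\to0,\qquad |f(x_{n+1})|\ge e_s^{\,p_n+1/s}.$$
As $f$ is bi-Lipschitz, this excludes every order greater than $p_n$. ∎

By Theorem 3.1, both bounds are sharp. With $F_1=F_2=1$, we have $p_n(1,1)=F_{2n+1}$. The forward and backward families of [10] single out the slopes $-1$ and $1$, respectively. One method cannot be best at both.

**Theorem 3.5.** *Let $\beta\ne\beta'$ be nonzero reals. No method (1.1) has order greater than $F_{2n}$ on both classes $\{c_1=1/\beta\}$ and $\{c_1=1/\beta'\}$.*

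*Proof.* Call a pair $(x,y)$ with $y>0$ *bad for $\beta$* if
$$|\Phi_1(x,y)-(x-\beta y)|\ge|\beta-\beta'|\,y/2,$$
and likewise for $\beta'$. Every pair is bad for at least one of them. For each of $\beta,\beta'$, the numbers $\alpha$ such that $(\alpha,0)$ is a limit of bad pairs form a closed set. These two sets cover $\mathbb R$. So one of them, say the set for $\beta$, contains an interval $[\alpha^*-\eta_0,\alpha^*+\eta_0]$ with $0<\eta_0\le|\beta|/4$.

Repeat the preceding proof with $M=\{1\}$ and $g^*(t)=\alpha^*+\beta t$, but begin each stage differently. Choose a bad pair $(x,e)$ sufficiently close to $(g(0),0)$, and use the constant $h=x-g(e)$ as the first modification. Then $y_1=e$ and the root is $x-\beta e+O(e^2)$. Hence $|y_2|$ is at least a fixed multiple of $e$.

At the later steps, Lemma 3.2(i) gives $R\gtrsim\varepsilon_1P$. The exponents therefore obey (1.3) with $m=k=1$ for $r\ge2$, but begin with $1,1$. They are $1,1,3,8,21,\dots$, and the last is $F_{2n}$. ∎

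In terms of efficiency, the best index on a class of codimension $k$ satisfies
$$\lim_{n\to\infty}p_n(1,k)^{1/n}=\tfrac12\bigl(k+2+\sqrt{k^2+4}\bigr),$$
because $p_{r+1}=(k+2)p_r-kp_{r-1}$ for $r\ge1$ when $m=1$. For hypersurfaces the limit is $2.618\ldots$, against 2 on $\mathcal F$.

The extremal classes have a direct meaning. Let $T$ be a smooth map with $T(\alpha)=\alpha$ and $T'(\alpha)=\dots=T^{(k)}(\alpha)=0$. The functions $f(x)=T(x)-x$ form a class of type $(1,k)$. So $n$ calls to a black-box iteration of order $k+1$ can be combined to give order $p_n(1,k)$, and no higher order can be guaranteed. Four calls to a quadratically convergent map give order 34, where composition gives 16.

## 4. REPORTS FOR FOUR EVALUATIONS

We now combine the corrections (3.4) for the hypersurfaces of [10]. Each condition has a level $m$ and a defect $D=I_m-\varphi_m[I]$, listed in Table 1.

**Table 1.** Conditions, in order of priority

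| Condition | Inverse form | $m$ | $D$ |
|---|---|---|---|
| $c_1=-1$ | $b_1=-1$ | 1 | $I_1+1$ |
| $c_1=1$ | $b_1=1$ | 1 | $I_1-1$ |
| $c_2=0$ | $b_2=0$ | 2 | $I_2$ |
| $c_2^2=c_1c_3$ | $b_3=b_2^2/b_1$ | 3 | $I_3-I_2^2/I_1$ |

**Algorithm 1.** One cycle with four evaluations.

0. Put $x_1=x$, $y_1=f(x)$ and $x_2=x+y_1$. Carry out steps 1–3 for $r=2,3,4$, and return $x_5$. Return the current point early if a residual vanishes or a formula is undefined.
1. Evaluate $y_r=f(x_r)$, and form $I$ and $\omega$.
2. Call a condition *eligible* if $m=r$, or if $m<r$ and $|D|\le|y_1|^{1/2}$. When $m=r-1$, require also that $|y_1+y_2|>|y_1|^{3/2}$.
3. Put $x_{r+1}=I_0-\omega_0D/\omega_m$ for the first eligible condition. If there is none, put $x_{r+1}=I_0$.

**Theorem 4.1.** *Algorithm 1 has order 8 on $\mathcal F$. On the four classes of Table 1 it has orders 34, 21, 14 and 10, respectively.*

*Proof.* Let $e=x-\alpha$ be small. By (3.7), a condition with $m<r$ passes the test on $D$ exactly when $f$ satisfies it. Since $y_1+y_2=(2+c_1)y_1+O(y_1^2)$, the additional test passes exactly when $c_1\ne-2$.

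Suppose that $f$ satisfies the selected condition, and put $\mu=|\omega_0|+\dots+|\omega_{m-1}|$. By (3.1), $D=-\omega_mG_0+O(\mu)$. Hence
$$x_{r+1}-\alpha=O(\omega_0\mu/\omega_m).\tag{4.1}$$
Inductively, $y_2=O(y_1)$, and each later residual is negligible compared with all earlier ones. So $|\omega_m|$ is comparable to $|y_1\cdots y_{r-m}|$, since the additional test excludes the only possible cancellation. Thus the error in (4.1) is $O(\omega_0y_{r-m+1})$.

In every other case, either no correction is made or $m=r$, and the error is $O(\omega_0)$. This gives order 8 on $\mathcal F$.

Now let $c_1\ne-2$, and consider the first condition of Table 1 that $f$ satisfies. The errors of $x_1,\dots,x_5$ have exponents at least
$$(1,2,5,13,34),\quad(1,1,3,8,21),\quad(1,1,3,6,14),\quad(1,1,2,5,10),$$
respectively. Earlier conditions give higher orders, so intersections cause no loss.

Finally let $c_1=-2$, so that $y_1+y_2=O(e^2)$. At the step $r=m$ we then have $\mu=O(e^2)$, and (4.1) gains one order. The exponents are at least $(1,1,4,6,16)$ if $c_2=0$, and at least $(1,1,2,6,10)$ if $c_2^2=c_1c_3\ne0$. ∎

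On $\{c_1=-1\}$, (3.1) gives the exact error
$$x_{r+1}-\alpha=(\omega_0^2/\omega_1)\,g[y_1,\dots,y_r,0,0].$$
The error equation of Algorithm 1 there is consequently
$$|x_5-\alpha|=\bigl(|b_2^{13}b_3^5b_4^2b_5|+o(1)\bigr)|e|^{34}.$$

Table 2 compares the orders. Its entries are proved values, and no floating-point experiments are reported. The column for (2.1) follows from $\alpha-I_0=\omega_0\,g[y_1,\dots,y_r,0]$ at a generic point of each class.

**Table 2.** Orders with four function values

| Class | Kung–Traub (2.1) | Algorithm 1 | Barrier |
|---|---|---|---|
| $\mathcal F$ | 8 | 8 | 8, by [4] |
| $c_1=-1$ | 12 | 34 | 34 |
| $c_1=1$ | 8 | 21 | 21, if the order on $c_1=-1$ exceeds 21 |
| $c_2=0$ | 10 | 14 | 14 |
| $c_2^2=c_1c_3$ | 8 | 10 | 10 |

No entry in the column of Algorithm 1 can be raised by a method (1.1) with four evaluations unless another entry is lowered.

## 5. CONCLUDING REMARKS

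The factors of the error equation (2.2) mark classes on which four function values can give much more than order seven or eight. We have found the maximal order on the three classes $c_1=-1$, $c_2=0$ and $c_2^2=c_1c_3$, and more generally on every class defined by consecutive conditions (1.2), for every number of evaluations. We have also found the maximum over all classes of a given codimension. These orders are attained by methods that keep the Kung–Traub order on all of $\mathcal F$.

The results are local and assume exact arithmetic. For an individual class of codimension at least two whose conditions are not consecutive, Theorem 3.4(ii) gives only an upper bound, and we have not determined the exact order.
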